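# Successive Convex Relaxation Methods on Conic Complementarity Problems: Only the Orthant Has an Iteration Bound Free of the Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kojima and Tunçel showed that Successive Convex Relaxation Methods (SCRMs) solve a linear complementarity problem of order $\ell$ in $\ell$ iterations, and proposed the same methods for complementarity over an arbitrary cone. We ask how the number of iterations depends on the cone. The number needed to recognize an unsolvable instance is bounded independently of the data if and only if the cone is simplicial, even when every valid quadratic inequality may be used. For instances with complementarity gap $\varepsilon$, the LP-based method needs $O(\ell^{9/2}/\varepsilon)$ iterations on every cone. Its worst case is $\Theta(\varepsilon^{-1/2})$ on every non-simplicial polyhedral cone, and $\Theta(\varepsilon^{-1})$ on every non-polyhedral symmetric cone.

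## 1. Introduction, SCRMs and complementarity over a cone

The SCRMs of Kojima and Tunçel [8, 9] extend the Lovász–Schrijver procedures [12] to sets described by quadratic inequalities. In [10] they are applied to convex sets with complementarity conditions, and they terminate in $\ell$ iterations on 0-1 formulations of the LCP. The last section of [10] replaces the orthant by a general cone and gives no iteration bound. We ask which cones admit a bound like $\ell$, and what replaces it on the others.

Let $K\subset R^\ell$ be a pointed, closed convex cone with nonempty interior, and let $K^*$ be its dual. The cone is *simplicial* if it is linearly isomorphic to $R^\ell_+$. Let $B$ be the unit ball of $R^{2\ell}$. For $v=(x,s)$ define

$$
H\equiv K\times K^*,\qquad f(v)\equiv\langle x,s\rangle=v^TQv,\qquad X\equiv\{v\in H\cap B: f(v)=0\},
$$

with $Q$ symmetric. Note that $f(u+v)\ge f(u)+f(v)$ on $H$, and that $f>0$ on $\operatorname{int}H$.

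An *instance* is a nonempty compact convex set $C_0\subseteq H\cap B$. Its solution set is $F\equiv C_0\cap X$, and its *gap* is $\min_{C_0}f$. This is the conic form of the constraints of problem (1) in [10]. After scaling, it includes the problem

$$
\text{(CP)}\qquad \text{find } x\in K,\ s\in K^* \text{ with } s=\mathcal A(x)+q,\ \langle x,s\rangle=0,
$$

with an a priori bound on $(x,s)$.

Let $\mathcal V(C)$ denote the set of affine functions that are nonnegative on $C$. For compact convex $C\subseteq C_0$, let $N(C)$ be the set of $v\in C$ for which some symmetric matrix $\Sigma$ satisfies

$$
f(v)+Q\bullet\Sigma=0, \tag{1}
$$

$$
a(v)b(v)+\nabla a^T\Sigma\,\nabla b\ge0\qquad\forall a\in\mathcal V(C_0),\ \forall b\in\mathcal V(C). \tag{2}
$$

Define $N_+(C)$ by also requiring $\Sigma\succeq0$. With $V=vv^T+\Sigma$, these are the convex sets $\widehat{\mathcal N}(C,D_0)$ and $\widehat{\mathcal N}_+(C,D_0)$ of [10], for $\mathcal P_F=\{f,-f\}$ and $D_0$ the unit sphere. The Successive Semi-Infinite LP Relaxation Method (SSILPRM) sets $C_{k+1}=N(C_k)$. The Successive SDP Relaxation Method (SSDPRM) sets $C_{k+1}=N_+(C_k)$.

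A lower bound for these methods might only reflect a poor choice of $\mathcal P_F$. So we also consider the *ideal method* $C_{k+1}=N_*(C_k)$, where

$$
N_*(C)\equiv\Big\{\int z\,d\mu:\ \mu\text{ a probability measure on }X,\ \int ab\,d\mu\ge0\ \ \forall a,b\in\mathcal V(C)\Big\}.
$$

This method uses every quadratic inequality valid on $X$ and every product of two linear inequalities valid on $C$. Taking $\Sigma$ to be the covariance of $\mu$ shows that $N_*(C)\subseteq N_+(C)\subseteq N(C)$. All three operators are monotone in $C$.

For each method, consider the least $k$ such that $C_k=\emptyset$ for every instance of gap at least $\varepsilon$. We denote these numbers by

$$
k_*(\varepsilon)\le k_{SDP}(\varepsilon)\le k_{LP}(\varepsilon).
$$

**Theorem 1.1.** *The following hold for $0<\varepsilon\le1$. The asymptotic statements are for fixed $K$ and $\varepsilon\to0$.*

1. *If $K$ is simplicial, then $k_{LP}(\varepsilon)\le\ell$.*
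2. *If $K$ is not simplicial, then $k_*(\varepsilon)=\Omega(\log(1/\varepsilon))$ and $k_{LP}(\varepsilon)=\Omega(\varepsilon^{-1/2})$. If $K$ is a product of two non-simplicial cones, then also $k_{SDP}(\varepsilon)=\Omega(\varepsilon^{-1/2})$.*
3. *For every $K$, $k_{LP}(\varepsilon)\le3000\,\ell^{9/2}/\varepsilon$.*
4. *If $K$ is polyhedral, then $k_{LP}(\varepsilon)=O(\varepsilon^{-1/2})$.*
5. *If $K$ is symmetric (homogeneous and self-dual) and not polyhedral, then $k_*(\varepsilon)\ge\lfloor1/(4\varepsilon)\rfloor$.*

The five parts are proved in Sections 2–6, in this order. Part 1 is essentially the argument of [10, 12]; the other parts appear to be new. Parts 3 and 4 follow from convergence rates that hold for solvable instances as well.

The closest earlier results are the upper bounds of Kojima and Takeda [7], extended to discretized methods by Tunçel and Xu [13]. They concern general quadratic systems and are stated in terms of diameters and measures of nonlinearity, so they do not distinguish between cones. In our setting, tracking a squared Euclidean distance as in the convergence proof of [8] gives only $O(\varepsilon^{-2})$. Conditions for finite convergence on a given instance appear in [11].

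A different hierarchy, based on symmetric extensions of tensors, has also been studied over general cones. Aubrun, Müller-Hermes and Plávala [2] showed that it is universally finite exactly for products of simplices, and Zeiss et al. [14] proved the rate $O(k^{-1/2})$ for it. The dividing line is different here, since the cone over a square falls under part 2. For a characterization of simplicial cones by tensor products, see [1]. We do not use these results.

We will use the standard reading of (2), which goes back to [12].

**Lemma 1.2.** *Let $v\in C$ and $a\in\mathcal V(C_0)$. The inequality in (2) holds for all $b\in\mathcal V(C)$ if and only if either $a(v)=0$ and $\Sigma\nabla a=0$, or $a(v)>0$ and*

$$
v^a\equiv v+\Sigma\nabla a/a(v)\in C .
$$

*In particular, (2) implies $v\pm\frac12\Sigma e_j\in C$ for $j=1,\dots,2\ell$.*

*Proof:* If $a(v)>0$, the left side of (2) equals $a(v)\,b(v^a)$. If $a(v)=0$, note that every vector is the gradient of some $b\in\mathcal V(C)$. For the last claim take $a(z)=1\pm z_j$, so that $a(v)\le2$, and use the convexity of $C$. ∎

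The operators $N$ and $N_+$ make sense for any compact convex $C_0\subseteq H$. They commute with positive scalings and with the maps $(x,s)\mapsto(Tx,T^{-T}s)$, which preserve $f$ and replace $K$ by $TK$. A small multiple of such a map also carries $X$ into the corresponding set for $TK$. So, for all three methods, passing to an isomorphic cone changes $\varepsilon$ by at most a constant factor. Moreover, padding with zeros shows that a lower bound for $K_1$ also holds for $K_1\times K_2$.

## 2. SCRMs applied to simplicial cones

**Proposition 2.1.** *If $K$ is simplicial and SSILPRM gives $C_\ell\ne\emptyset$, then $F\ne\emptyset$.*

*Proof:* We may take $K=R^\ell_+$. Let $v=(x,s)\in C_{k+1}$, with matrix $\Sigma$. The numbers $x_is_i+\Sigma_{i,\ell+i}$ are nonnegative by (2) and sum to zero by (1), so they all vanish.

Fix $i$. If $x_i>0$, then for $a(z)=z_i$ the point $v^a\in C_k$ has $s_i=0$. By Lemma 1.2, each coordinate vanishing at $v$ has a zero row in $\Sigma$, so it also vanishes at $v^a$. If $x_i=0$, we keep $v\in C_k$. Starting in $C_\ell$ and doing this for $i=1,\dots,\ell$, we reach a point of $F$. ∎

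## 3. SCRMs applied to non-simplicial cones

Call $K$ *reduced* if it is not the direct sum of a ray and a cone of smaller dimension. Every non-simplicial cone is isomorphic to $K_1\times R^p_+$ with $K_1$ reduced and $p\ge0$. It therefore suffices to treat reduced cones. As in the 0-1 lower bounds of [3, 5], we construct nested sets, each contained in the relaxation of the preceding one.

Let $U\equiv\operatorname{c.hull}(X)$, a compact set with nonempty interior. Fix a probability measure $\mu_0$ whose support is $X$.

**Lemma 3.1.** *If $K$ is reduced, then $\int ab\,d\mu_0>0$ for all nonzero $a,b\in\mathcal V(U)$.*

*Proof:* Otherwise $ab=0$ on $X$. For $z\in X$ the polynomial $t\mapsto a(tz)b(tz)$ then vanishes on $[0,1]$, hence identically. If $a(0)\neq0$, this forces $b=0$, since $X$ spans $R^{2\ell}$. So $a(0)=0$, and likewise $b(0)=0$.

Thus $a=(a',a'')$ and $b=(b',b'')$ are vectors in $H^*=K^*\times K$. Testing on $(x,0)$ with $x\in\operatorname{int}K$ shows that $a'=0$ or $b'=0$. Similarly $a''=0$ or $b''=0$. We may therefore assume $a=(a',0)$ and $b=(0,b'')$. Then $\langle a',x\rangle\langle b'',s\rangle=0$ for every complementary pair $(x,s)$.

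Let $x\in\operatorname{int}K$, and let $t$ be the largest number with $x-tb''\in K$. Choose a nonzero $s\in K^*$ orthogonal to this boundary point. Then $t\langle b'',s\rangle=\langle x,s\rangle>0$, so $\langle a',x-tb''\rangle=0$. Hence $\langle a',b''\rangle>0$ and

$$
x-\frac{\langle a',x\rangle}{\langle a',b''\rangle}\,b''\in K\cap (a')^\perp .
$$

By continuity this holds for all $x\in K$. So $K=R_+b''\oplus(K\cap(a')^\perp)$, a contradiction. ∎

**Theorem 3.2.** *If $K$ is not simplicial, then $k_*(\varepsilon)=\Omega(\log(1/\varepsilon))$.*

*Proof:* Let $K$ be reduced and let $m$ be the mean of $\mu_0$. Lemma 3.1 with $b=1$ gives $m\in\operatorname{int}U$, so $f(m)>0$. The set $\mathcal V_1\equiv\{a\in\mathcal V(U):a(m)=1\}$ is compact. Hence there are $0<\kappa\le1\le M$ such that all $a,b\in\mathcal V_1$ satisfy $\int ab\,d\mu_0\ge\kappa$ and $a\le M$ on $U$.

Put $\Lambda\equiv2M/\kappa$ and $U_t\equiv(1-t)U+tm$. We claim that $U_{\Lambda t}\subseteq N_*(U_t)$ whenever $0<\Lambda t\le1$.

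Each point of $U_{\Lambda t}$ is the mean of a measure $\mu=(1-\Lambda t)\nu+\Lambda t\mu_0$, where $\nu$ is a probability measure on $X$. Each nonzero member of $\mathcal V(U_t)$ is a positive multiple of $a-t$ for some $a\in\mathcal V_1$. The claim follows from

$$
\int(a-t)(b-t)\,d\mu\ge\Lambda t\kappa-2tM=0 .
$$

The instance $C_0=U_t$ has gap at least $t^2f(m)$, and $C_k\ne\emptyset$ as long as $\Lambda^kt\le1$. ∎

For reduced $K$, the matrix $Z\equiv\int zz^Td\mu_0$ satisfies

$$
Z\succ0,\qquad Q\bullet Z=0,\qquad a^TZb>0\quad\forall a,b\in H^*\setminus\{0\}. \tag{3}
$$

**Theorem 3.3.** *If $K$ is not simplicial, then $k_{LP}(\varepsilon)=\Omega(\varepsilon^{-1/2})$.*

*Proof:* Let $K$ be reduced. Choose a polyhedral cone $P$ with nonempty interior and $P\setminus\{0\}\subset\operatorname{int}H$. By compactness, if $P$ is close enough to $H$, the last inequality in (3) holds on $P^*\setminus\{0\}$. Then $Z(P^*\setminus\{0\})\subset\operatorname{int}P$. Choose a closed convex cone $P'$ with

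$$
Z(P^*\setminus\{0\})\subset\operatorname{int}P',\qquad P'\setminus\{0\}\subset\operatorname{int}P .
$$

We identify vectors with linear functions, and fix $g$ with $g(z)\ge\|z\|$ on $H$. Define

$$
S\equiv\{g(v)\,Za/a(v):\ v\in P'\setminus\{0\},\ a\in P^*\setminus\{0\}\}.
$$

The expression is homogeneous of degree zero in $v$ and in $a$. So $S$ is a compact subset of $\operatorname{int}P'$, and it contains $Zg$. Write $S_t\equiv S+tB$, and fix $\delta>0$ with $S_{2\delta}\subset\operatorname{int}P'$. For a small fixed $\eta>0$ and all large $R$, let

$$
C_0\equiv\{z\in P:\eta\le g(z)\le R\}\supseteq S_{2\delta}.
$$

For $v\in S_{2\delta}$ take $\Sigma\equiv g(v)Z-vv^T$, which satisfies (1). By Farkas' Lemma, $\mathcal V(C_0)$ is generated by $P^*$, $g-\eta$ and $R-g$. For nonzero $a\in P^*$ we have $v^a=g(v)Za/a(v)\in S$. For the other two generators,

$$
v^{g-\eta}=Zg+\frac{\eta\,(Zg-v)}{g(v)-\eta},\qquad
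v^{R-g}=v-\frac{g(v)\,(Zg-v)}{R-g(v)} .
$$

If $\eta$ is small enough, the first of these points lies in $S_\delta$ for every $v\in S_{2\delta}$. The second is within $M/R$ of $v$, where $M$ is independent of $v$ and $R$.

By Lemma 1.2, if $S_t\subseteq C_k$ and $\delta+M/R\le t\le2\delta$, then $S_{t-M/R}\subseteq C_{k+1}$. So $C_k\ne\emptyset$ for $k\le\delta R/M$. Finally, $C_0/R$ is an instance whose gap is a positive constant times $R^{-2}$. ∎

These matrices $\Sigma$ need not be positive semidefinite. When there are two factors, a negative covariance in one of them can cancel the gap in the other.

**Theorem 3.4.** *If $K=K_1\times K_2$ and neither factor is simplicial, then $k_{SDP}(\varepsilon)=\Omega(\varepsilon^{-1/2})$.*

*Proof:* We may assume that both factors are reduced. Write $H=H_1\times H_2$, and pad all objects belonging to one factor with zeros. In each factor, subtract a small multiple of its block of $Q$ from the matrix in (3). This gives $Z_i\succeq0$ with $Q\bullet Z_i<0$ and $a^TZ_ib>0$ for nonzero $a,b\in H_i^*$.

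Choose linear $g_i$ with $g_i\ge\|\cdot\|$ on $H_i$. Scale $Z_i$ so that the point $m_i\equiv Z_ig_i\in\operatorname{int}H_i$ has $g_i(m_i)=1$. Put $c\equiv\frac12\min_i|Q\bullet Z_i|$. For small $\rho>0$ and $\tau\equiv8\rho^2/c$, define

$$
G\equiv\{z\in H:g_1(z)+g_2(z)=1\},\qquad \Phi z\equiv g_1(z)m_2+g_2(z)m_1,
$$

$$
T_k\equiv\big((1-\rho)I+\rho\Phi\big)\big((1-\tau)I+\tau\Phi\big)^k .
$$

Note that $\Phi G\subseteq G\subseteq B$ and $\Phi^3=\Phi$. The instance $C_0\equiv T_0G$ has gap at least $\rho^2\min_{z\in G}f(\Phi z)$, and this minimum is positive. So it suffices to prove that $T_kG\subseteq C_k$ for $k\le\rho/\tau$.

Assume this for $k$, with $k+1\le\rho/\tau$. The set $G$ is the convex hull of those points $p\in G$ in which only one of the blocks $x_1,s_1,x_2,s_2$ is nonzero. Take such a $p$, say in $H_1$, and for $\sigma\ge0$ set

$$
u\equiv(1-\tau)p+\tau m_2,\qquad v\equiv T_ku=T_{k+1}p,
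$$

$$
J\equiv I-pg_2^T,\qquad \Sigma\equiv\sigma\,T_kJZ_2J^TT_k^T\succeq0 .
$$

We first check (2). Let $a,b\in\mathcal V(T_kG)$, a set containing both $\mathcal V(C_0)$ and $\mathcal V(C_k)$. On the hyperplane $g_1+g_2=1$, the functions $a\circ T_k$ and $b\circ T_k$ agree with linear functions $\tilde a,\tilde b\in H^*$. The range of $JZ_2$ is parallel to this hyperplane. With $\omega\equiv\tilde a(p)\tilde b(m_2)+\tilde b(p)\tilde a(m_2)\ge0$, we get

$$
\nabla a^T\Sigma\nabla b=\sigma\big(\tilde a^TZ_2\tilde b+\tilde a(p)\tilde b(p)-\omega\big)\ge-\sigma\omega,
\qquad a(v)b(v)\ge\tau(1-\tau)\omega .
$$

So (2) holds if $\sigma\le\tau(1-\tau)$.

Next we check (1). Expanding $T_{k+1}$ gives $v=(1-\beta-\gamma)p+\beta m_2+\gamma m_1$, with $0\le\beta\le2\rho$ and $0\le\gamma\le2\rho^2$. Since $f(p)=0$ and $\|Q\|=\frac12$, we have $f(v)\le\gamma+\beta^2/2\le4\rho^2$.

Also $f(Jz)=f(z)$ for $z$ in the second factor, so $Q\bullet JZ_2J^T=Q\bullet Z_2$. Since $T_k=I+O(\rho)$ uniformly in $k\le\rho/\tau$, we have $Q\bullet\Sigma\le-c\sigma$ for small $\rho$. Thus (1) holds for some $\sigma\le4\rho^2/c=\tau/2\le\tau(1-\tau)$. Hence $v\in C_{k+1}$, and convexity completes the induction. ∎

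## 4. SCRMs applied to an arbitrary cone

In this section and the next, $C_k$ is generated by SSILPRM from any instance, solvable or not, and $r\equiv\sqrt f$. All random points take finitely many values, and $E$ denotes expectation. Both upper bounds come from the following lemma.

**Lemma 4.1.** *Let $p\in\{1,2\}$ and $c,L>0$. Let $\psi\ge0$ satisfy $\psi^2\le Lr$ on $C_0$. Suppose that for every $k$ and every $v\in C_{k+1}$ with $f(v)>0$, there is a random point $v'\in C_k$ with $Ev'=v$ and*

$$
\psi(v)^{2p-1}\big(\psi(v)-E\psi(v')\big)\ge c\,f(v)^{p}. \tag{4}
$$

*Then, for $k\ge1$, every $v\in C_k$ is the mean of a random point $z\in C_0$ with $(Er(z))^p\le4L^p/(ck)$.*

*Proof:* Put $v'=v$ when $f(v)=0$. Iterating, we get random points $z_0=v,z_1,\dots,z_k$ with $z_j\in C_{k-j}$ and $Ez_j=v$. Let $m_j\equiv E\psi(z_j)$, $\gamma_j\equiv Er(z_j)$ and $\gamma\equiv\min_j\gamma_j$. We may assume $\gamma>0$.

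The sequence $m_j$ is nonincreasing, and $m_j^2\le L\gamma_j$. By (4) and Hölder's inequality,

$$
c\gamma_j^{2p}\le m_j^{2p-1}(m_j-m_{j+1})\le m_j^{2p}-m_{j+1}^{2p}.
$$

Put $y_j\equiv m_j^{2p}/L^p+\gamma^p\le2\gamma_j^p$. Then $y_j-y_{j+1}\ge cy_j^2/(4L^p)$, so $1/y_{j+1}-1/y_j\ge c/(4L^p)$. Summing gives $\gamma^{-p}\ge1/y_k\ge ck/(4L^p)$. ∎

We now construct a concave substitute for the LCP residual $\sum_i\min\{x_i,s_i\}$. For an orthogonal projection $\Pi$ of $R^\ell$, let $W_\Pi(x,s)\equiv\Pi x+(I-\Pi)s$. Call $(\Pi,a)$ *admissible* if $a$ is linear and $2\|W_\Pi z\|\le a(z)$ for all $z\in H$. For $v\in H$ define

$$
\psi(v)\equiv\inf\Big\{\big(a(v)^2-\|W_\Pi v\|^2\big)^{1/4}:(\Pi,a)\text{ admissible}\Big\}.
$$

**Lemma 4.2.** *$\psi^2\le2\ell^{5/4}r$ on $H$.*

*Proof:* Let $v=(x,s)$, and suppose first that $x\in\operatorname{int}K$. The set $\mathcal M\equiv\{h:x\pm h\in K\}$, the centered Macbeath region of $x$, is a symmetric convex body. By John's theorem [6], there is a centered ellipsoid $\mathcal E$ with $\mathcal E\subseteq\mathcal M\subseteq\sqrt\ell\,\mathcal E$. Let its semi-axes be $w_iu_i$, with $w_i>0$ and $u_1,\dots,u_\ell$ orthonormal.

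Since $x\pm w_iu_i\in K$,

$$
|\langle u_i,s'\rangle|\le\langle x,s'\rangle/w_i\qquad\forall s'\in K^*.
$$

The conic program $\max\{\langle u_i,h\rangle:h\in\mathcal M\}$ is strictly feasible and has value at most $\sqrt\ell\,w_i$. By duality, $u_i=y_i'-y_i''$ for some $y_i',y_i''\in K^*$ whose sum $y_i$ satisfies $\langle y_i,x\rangle\le\sqrt\ell\,w_i$. Thus

$$
|\langle u_i,x'\rangle|\le\langle y_i,x'\rangle\qquad\forall x'\in K.
$$

Let $\mathcal I\equiv\{i:\sqrt\ell\,w_i\le f(v)/w_i\}$, let $\Pi$ project onto the span of $\{u_i:i\in\mathcal I\}$, and put

$$
a(x',s')\equiv2\sum_{i\in\mathcal I}\langle y_i,x'\rangle+2\sum_{i\notin\mathcal I}\langle x,s'\rangle/w_i .
$$

This pair is admissible, and

$$
\psi(v)^2\le a(v)\le2\sum_i\min\{\sqrt\ell\,w_i,\ f(v)/w_i\}\le2\ell^{5/4}r(v).
$$

For general $x$, apply the construction at $(x+te,s)$ with $e\in\operatorname{int}K$. Then use $a(x,s)\le a(x+te,s)$ and let $t\downarrow0$. ∎

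**Theorem 4.3.** *For every $K$ and $k\ge1$, each point of $C_k$ is the mean of a random point $z\in C_0$ with*

$$
E\sqrt{f(z)}\le53\,\ell^{9/4}k^{-1/2}.
$$

*In particular, $k_{LP}(\varepsilon)\le3000\,\ell^{9/2}/\varepsilon$ for $0<\varepsilon\le1$.*

*Proof:* Let $v\in C_{k+1}$ have matrix $\Sigma$ and $f(v)>0$. Fix an admissible pair $(\Pi,a)$. Write $W\equiv W_\Pi$, $W'\equiv W_{I-\Pi}$ and $\varphi(z)\equiv(a(z)^2-\|Wz\|^2)^{1/4}$.

We have $f(z)=\langle Wz,W'z\rangle$ for all $z$, and $\|W'\|_F^2=\ell$. So (1) gives

$$
f(v)=|\operatorname{tr}(W\Sigma W'^T)|\le\sqrt\ell\,\|W\Sigma\|_F .
$$

Hence, for some $j$, the vector $h\equiv\frac12\Sigma e_j$ satisfies $\|Wh\|^2\ge f(v)^2/(8\ell^2)$. By Lemma 1.2, $v\pm h\in C_k$. Adding the inequalities $2\|W(v\pm h)\|\le a(v\pm h)$ shows that $a(v)>0$.

Consider the line $t\mapsto(a(v+th),W(v+th))$. It lies in the second-order cone for $|t|\le1$, and in its interior at $t=0$. The Lorentz form has only real roots along a line through an interior point. Therefore

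$$
a(v+th)^2-\|W(v+th)\|^2=\varphi(v)^4(1+\lambda_1t)(1+\lambda_2t),\qquad\lambda_1,\lambda_2\in[-1,1].
$$

Let $\lambda\equiv\max_i|\lambda_i|$. The line stays in the cone while $|t|\lambda<1$. Adding the cone inequalities at $\pm t$ gives $|t|\,\|Wh\|\le a(v)$ for all such $t$. Hence

$$
\lambda^2\ge\frac{\|Wh\|^2}{a(v)^2}\ge\frac{3\|Wh\|^2}{4\varphi(v)^4}.
$$

Let $v'=v\pm h$ with equal probabilities. By the Cauchy–Schwarz inequality,

$$
\frac{E\varphi(v')}{\varphi(v)}\le\prod_{i=1}^2\Big(\frac{\sqrt{1+\lambda_i}+\sqrt{1-\lambda_i}}2\Big)^{1/2}\le\Big(1-\frac{\lambda^2}8\Big)^{1/2}\le1-\frac{\lambda^2}{16}.
$$

Therefore

$$
0\le E\psi(v')\le\varphi(v)-\frac{3f(v)^2}{512\,\ell^2\varphi(v)^3}.
$$

Now take a sequence of admissible pairs with $\varphi(v)\to\psi(v)$, and pass to a subsequence on which $j$ is constant. The last display shows that $\psi(v)>0$, and in the limit it gives (4) with $p=2$ and $c=3/(512\ell^2)$.

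Lemmas 4.1 and 4.2 yield $(Er(z))^2\le2731\,\ell^{9/2}/k$. If the gap is at least $\varepsilon$, the left side is at least $\varepsilon$. So $C_k=\emptyset$ for $k>2731\,\ell^{9/2}/\varepsilon$. ∎

Only the multipliers $1\pm z_j$ were used. The theorem therefore holds for every direction set $D_0$ of [10] that contains $\pm e_1,\dots,\pm e_{2\ell}$.

## 5. SCRMs applied to polyhedral cones

When $K$ is polyhedral, using its facets as multipliers doubles the exponent.

**Theorem 5.1.** *If $K$ is polyhedral, there is a constant $M_K$ such that, for $k\ge1$, each point of $C_k$ is the mean of a random point $z\in C_0$ with $E\sqrt{f(z)}\le M_K/k$. In particular, $k_{LP}(\varepsilon)=O(\varepsilon^{-1/2})$.*

*Proof:* Fix finite sets of generators of $K^*$ and of $K$, all of length $\frac12$. Regard them as linear functions of $x$ and of $s$, respectively. They take values in $[0,\frac12]$ on $C_0$.

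Consider a basis $(a_i)$ of $R^\ell$ drawn from the first set and a basis $(b_j)$ drawn from the second. Let $(a_i^*)$ and $(b_j^*)$ be the dual bases, and let $q_{ij}\equiv\langle a_i^*,b_j^*\rangle$. Then

$$
f=\sum_{i,j}q_{ij}\,a_ib_j. \tag{5}
$$

There are finitely many pairs of bases. So we can choose $\Gamma\ge1$ such that, for all of them, each nonzero $|q_{ij}|$ lies in $[1/\Gamma,\Gamma]$, and every coordinate of a generator in the corresponding basis has modulus at most $\Gamma$. We now define

$$
\psi(v)\equiv\min_{\text{pairs of bases}}\ \sum_{q_{ij}\ne0}\big(a_i(v)b_j(v)\big)^{1/4}.
$$

We first bound $\psi$. Given $v=(x,s)\in H$, list each set of generators by increasing value at $v$, and select a basis greedily. Each generator $a$ is then a combination of those $a_i$ with $a_i(v)\le a(v)$.

Hence $h\equiv a_i(v)a_i^*/\Gamma$ satisfies $|\langle a,h\rangle|\le\langle a,x\rangle$ for every generator $a$; that is, $x\pm h\in K$. Likewise $s\pm h'\in K^*$ for $h'\equiv b_j(v)b_j^*/\Gamma$. The four inequalities $\langle x\pm h,s\pm h'\rangle\ge0$ imply $|\langle h,h'\rangle|\le f(v)$. So $a_i(v)b_j(v)\le\Gamma^3f(v)$ whenever $q_{ij}\ne0$. This proves $\psi^2\le Lr$ with $L\equiv\ell^4\Gamma^{3/2}$.

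Now let $v\in C_{k+1}$ have matrix $\Sigma$ and $f(v)>0$, and take bases attaining $\psi(v)$. By (1) and (5), some pair $(a,b)=(a_i,b_j)$ with $q_{ij}\ne0$ satisfies

$$
|\sigma|\ge f(v)/(\ell^2\Gamma),\qquad\text{where }\sigma\equiv\nabla a^T\Sigma\nabla b .
$$

By Lemma 1.2, $a(v)$ and $b(v)$ are positive. Exchanging their names if necessary, assume $a(v)\le b(v)$. Put $\theta\equiv\sigma/(a(v)b(v))\ge-1$. Since $a(v)b(v)\le\psi(v)^4\le L^2f(v)$, we have $|\theta|\ge\kappa\equiv1/(\ell^2\Gamma L^2)$. Note that $\kappa\le1$.

Let $v'=v^b$ with probability $b(v)$, and $v'=v^{1-b}$ otherwise. Then $v'\in C_k$ and $Ev'=v$. The ratio $\xi\equiv a(v')/a(v)$ has mean one and equals $1+\theta$ at $v^b$. Hence

$$
E\sqrt\xi=1-\tfrac12E(\sqrt\xi-1)^2\le1-\frac{b(v)}2\cdot\frac{\theta^2}{4+2|\theta|}\le1-\frac{\kappa\,b(v)|\theta|}{12}.
$$

Write $\pi\equiv(a(v)b(v))^{1/4}$. By the Cauchy–Schwarz and Jensen inequalities,

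$$
E\big(a(v')b(v')\big)^{1/4}\le\pi\,(E\sqrt\xi)^{1/2}\le\pi-\frac{\kappa\,\pi\,b(v)|\theta|}{24}\le\pi-\frac{\kappa|\sigma|}{24\,\psi(v)} .
$$

The last step uses $b(v)\ge\pi^2$, $|\theta|=|\sigma|/\pi^4$ and $\pi\le\psi(v)$.

The other terms of the sum for these bases are concave, so their expectations do not increase. Thus (4) holds with $p=1$ and $c=\kappa/(24\ell^2\Gamma)$, and Lemma 4.1 applies. ∎

For a solvable instance with an error bound $\operatorname{dist}(z,F)\le M\sqrt{f(z)}$ on $C_0$, Theorems 4.3 and 5.1 bound the Hausdorff distance between $C_k$ and $\operatorname{c.hull}(F)$ by $O(k^{-1/2})$ and $O(k^{-1})$, respectively.

## 6. SCRMs applied to symmetric cones

For integers $n\ge1$, let $\Delta_n\equiv\{w\in R^2:\|w\|^2\le1-1/n\}$.

**Lemma 6.1.** *For $n\ge2$, each point of $\Delta_{n-1}$ is the mean of a probability measure $\mu$ on the unit circle with $\int ab\,d\mu\ge0$ for all $a,b\in\mathcal V(\Delta_n)$.*

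*Proof:* Let $\rho$ be the radius of $\Delta_n$. By rotation, we may take the point to be $(m,0)$, where $m\ge0$ and

$$
m^2\le1-\frac1{n-1}=2-\rho^{-2}.
$$

Equivalently, $\rho^2(\rho^2-m^2)\ge(1-\rho^2)^2$. Give mass $(1+m/\rho)/4$ to each of the points $(\rho,\pm\sqrt{1-\rho^2})$, and mass $(1-m/\rho)/4$ to each of $(-\rho,\pm\sqrt{1-\rho^2})$. The mean is $(m,0)$, and the second moment matrix is $\operatorname{diag}(\rho^2,1-\rho^2)$.

The cone $\mathcal V(\Delta_n)$ is generated by the functions $a_\phi(w)\equiv\rho-w_1\cos2\phi-w_2\sin2\phi$. With $\alpha\equiv\cos\phi\cos\phi'$ and $\beta\equiv\sin\phi\sin\phi'$, expansion gives

$$
\tfrac12\int a_\phi a_{\phi'}\,d\mu=\rho(\rho-m)\alpha^2+2(1-\rho^2)\alpha\beta+\rho(\rho+m)\beta^2 .
$$

By the inequality above, this quadratic form in $(\alpha,\beta)$ is positive semidefinite. ∎

**Theorem 6.2.** *If $K$ is symmetric and not polyhedral, then $k_*(\varepsilon)\ge\lfloor1/(4\varepsilon)\rfloor$.*

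*Proof:* We use the following facts from [4, Chapters III and IV]. The cone $K$ is the cone of squares of a Euclidean Jordan algebra for which the given inner product is associative. Since $K$ is not polyhedral, there are orthogonal primitive idempotents $c_1,c_2$ whose joint Peirce space is nonzero. This space contains an element $u$ with $c_1u=c_2u=u/2$ and $u^2=c_1+c_2$.

By associativity of the inner product, $c_1+c_2$, $c_1-c_2$ and $u$ are orthogonal and have equal length. For $\|w\|=1$, the element $(c_1+c_2)+w_1(c_1-c_2)+w_2u$ is twice an idempotent, so it lies in $K$. Thus $K=K^*$ contains an isometric copy of the cone $\mathbb L^3\equiv\{(t,w)\in R\times R^2:\|w\|\le t\}$.

In the coordinates of this copy, put $\iota(w)\equiv\frac12(1,w;\,1,-w)$. Then $\iota$ maps the unit circle into $X$, and $f(\iota(w))=(1-\|w\|^2)/4$. The instance $C_0\equiv\iota(\Delta_n)$ has gap $1/(4n)$. By Lemma 6.1, the ideal method gives $C_k\supseteq\iota(\Delta_{n-k})\ne\emptyset$ for $k\le n-1$. ∎

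With Theorem 4.3, this shows that all three methods have worst case $\Theta(1/\varepsilon)$ on every non-polyhedral second-order or semidefinite cone. The same behavior occurs for (CP) itself.

**Corollary 6.3.** *Let $K=\mathbb L^3\times R_+$, let $n\ge1$ be an integer, and let*

$$
\mathcal A(x)+q=(1,\,-x_2,\,-x_3,\,x_1-1-1/n).
$$

*Let $C_0$ be the set of $(x,s)\in H$ with $s=\mathcal A(x)+q$ and $\|(x,s)\|\le3$. Then (CP) has no solution, but SSDPRM gives $C_n\ne\emptyset$.*

*Proof:* Put $t\equiv1+1/n$. Every feasible pair has $x_1\ge t$ and $x_2^2+x_3^2\le1$. So

$$
f=x_1-x_2^2-x_3^2+x_4(x_1-t)\ge1/n .
$$

The affine map $\iota(w)\equiv(t,\sqrt t\,w,0;\ 1,-\sqrt t\,w,0)$ sends $\Delta_{n+1}$ into $C_0$, and $f\circ\iota$ vanishes on the unit circle. Suppose $\iota(\Delta_j)\subseteq C_k$ with $j\ge2$. Push the measures of Lemma 6.1 forward by $\iota$. Their covariance matrices satisfy (1) and (2), so $\iota(\Delta_{j-1})\subseteq C_{k+1}$. Hence $\iota(0)\in C_n$. ∎

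For $\ell=4$, then, four iterations decide every instance over the orthant, whereas over $\mathbb L^3\times R_+$ the number of iterations can be exponential in the bit size of $(\mathcal A,q)$.

Three questions remain open. The instances of Section 3 are general convex sets, and we have not shown that they can be taken in the form (CP) for every non-simplicial cone. On some polyhedral cones, such as the cone over a square, we locate $k_{SDP}$ only between $\log(1/\varepsilon)$ and $\varepsilon^{-1/2}$. Finally, we do not know which exponents strictly between $\frac12$ and $1$ occur for $k_{LP}$.
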